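\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}

\title{Perturbation analysis of spectral preconditioners\\ for unsymmetric and indefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric positive definite matrix, Zhao bounded the eigenvalues produced by the deflation, coarse grid correction and adapted deflation preconditioners in terms of the angle between the coarse grid space and an invariant subspace. We treat an arbitrary nonsingular matrix $A$ and characterize the set of eigenvalues produced by all complex coarse grid spaces within an angle $\theta$ of an invariant subspace of the same dimension. A space with singular projection matrix is assigned the eigenvalues of an associated pencil. A linear matrix inequality in four real unknowns gives a region that encloses this set. The enclosure is exact when the orthogonal complement of the invariant subspace is also invariant, and hence for every normal matrix. It can be strict otherwise, but each of its points is attained once $\tan\theta$ is multiplied by $8$, whatever the dimension and the nonnormality. It is always exact for $A\oplus A$. Under a condition that keeps the projection matrix nonsingular, we also obtain resolvent and GMRES bounds when both the coarse grid space and the inverse of that matrix are inexact.
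\end{abstract}

\section{Introduction}
Let a Krylov subspace method be applied to
$$Ax=b,$$
where $A\in\C^{n\times n}$ is nonsingular. Spectral preconditioners use an approximate invariant subspace to remove or shift the eigenvalues that delay the iteration. This paper asks where the preconditioned eigenvalues can lie when only the accuracy of that subspace is known.

Let $Z\in\C^{n\times r}$, $1\le r<n$, have orthonormal columns. Its range $\cZ$ is the coarse grid space, and $E=Z^*AZ$ is the projection matrix. When $E$ is nonsingular, the deflation, coarse grid correction and adapted deflation preconditioners \cite{TNVE,Zhao} are
\begin{equation}\label{eq:P}
P_D=I-AZE^{-1}Z^*,\qquad P_C=I+ZE^{-1}Z^*,\qquad P_A=P_D+ZE^{-1}Z^*.
\end{equation}

In \cite{Zhao}, $A$ is symmetric positive definite (SPD) with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $\theta<\pi/2$ is the largest principal angle between $\cZ$ and the span of the first $r$ eigenvectors. Theorem 3.3 of that paper places the nonzero eigenvalues of $P_DA$ in $[\lambda_{r+1}-\epsilon_D,\lambda_n+\eta_D]$, where
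\begin{equation}\label{eq:zhao}
\eta_D=\lambda_n(\sin\theta+\sin^2\theta),\qquad
\epsilon_D=\eta_D+\|E^{-1}\|(\|E\|+\lambda_n)^2\tan^2\theta.
\end{equation}
Companion bounds are given for $P_A$ and $P_C$, and the unsymmetric case is left open. For SPD matrices, Giraud and Gratton \cite{GG} had given first order estimates, and Kahl and Rittich \cite{KR} later proved the lower bound $(\lambda_{r+1}^{-1/2}+\lambda_1^{-1/2}\sin\theta)^{-2}$. Expansions for eigenvectors taken from a nearby SPD matrix appear in \cite{DGMO}. Beyond the SPD case, Sifuentes, Embree and Morgan \cite{SEM} and Gaul \cite{Gaul} estimate the effect of approximate deflation through perturbation norms, residuals and pseudospectra, and \cite{KPC} gives a bound of Bauer--Fike type. To our knowledge, the set of attainable eigenvalues has not been determined for general matrices.

We denote this set by $\Sigma(\theta)$; section 3 gives the definition, which uses complex coarse grid spaces and a convention for singular $E$. Our main result, Theorem \ref{th:main}, characterizes $\Sigma(\theta)$ for every nonsingular $A$ and every invariant subspace. It also gives a region $\Omega(\theta)$, with a convex membership test in four real unknowns, such that
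$$\Sigma(\theta)\subseteq\Omega(\theta)\subseteq\Sigma\bigl(\arctan(8\tan\theta)\bigr).$$
The first inclusion is an equality for normal matrices and for $r=1$. For deflation of an SPD matrix, the resulting bounds are sharper than (\ref{eq:zhao}).

Several of our tools come from other problems. Prescribing the action of a matrix and of its adjoint under a norm bound goes back to \cite{Parrott,KPJ}. The use of multipliers is modelled on the structured singular value \cite{PD}, where it is also known that replicating the matrix makes the convex bound exact \cite{BFKT}. Our argument for block diagonal matrices is close to the Davis--Wielandt shell criterion of Li, Poon and Sze \cite{LPS}. The factor $8$ comes from a winding number argument that uses the invariance of the subspace.

Section 2 treats the exact invariant subspace and section 3 the approximate one. Section 4 adds an inexact inverse of $E$. Section 5 works out two examples. Throughout, $\|\cdot\|$ is the 2-norm, $\sigma(\cdot)$ is the spectrum, and arithmetic is exact.

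\section{Coarse grid space given by an exact invariant subspace}
Fix an $r$-dimensional invariant subspace $\cV$ of $A$. We work in an orthonormal basis whose first $r$ vectors span $\cV$, so that
\begin{equation}\label{eq:A}
A=\begin{pmatrix}\Lambda&B\\0&\Lambda_\perp\end{pmatrix}.
\end{equation}
The diagonal blocks need not be diagonalizable, and their spectra may overlap. We write $(x,y)$ for the column vector with blocks $x\in\C^r$ and $y\in\C^{n-r}$. Let $Z_\perp$ be an orthonormal basis of $\cZ^\perp$. The following facts are known; see \cite{TNVE,Gaul}.

\begin{lemma}\label{le:schur}
If $E$ is nonsingular, then $P_DA=Z_\perp SZ_\perp^*$ with $S^{-1}=Z_\perp^*A^{-1}Z_\perp$, and $\sigma(P_AA)=\sigma(S)\cup\{1\}$.
\end{lemma}
\begin{proof}
We have $P_DAZ=0$ and $Z^*P_D=0$. The remaining block $S=Z_\perp^*P_DAZ_\perp$ is the Schur complement of $E$ in $(Z,Z_\perp)^*A(Z,Z_\perp)$, which gives its inverse. In the same basis, $P_AA=P_DA+ZE^{-1}Z^*A$ is block upper triangular with diagonal blocks $I$ and $S$.
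\end{proof}

A tilde marks a preconditioner built with $\cZ=\cV$. Substituting (\ref{eq:A}) in (\ref{eq:P}) gives
$$
\tilde P_DA=\begin{pmatrix}0&0\\0&\Lambda_\perp\end{pmatrix},\quad
\tilde P_CA=\begin{pmatrix}I+\Lambda&B+\Lambda^{-1}B\\0&\Lambda_\perp\end{pmatrix},\quad
\tilde P_AA=\begin{pmatrix}I&\Lambda^{-1}B\\0&\Lambda_\perp\end{pmatrix}.
$$
Thus $B$ has no effect on the eigenvalues when the coarse grid space is exact. By Lemma \ref{le:schur}, the eigenvalues of $P_AA$ follow from those of $P_DA$, so the next section considers only $P_D$ and $P_C$.

\section{Coarse grid space given by an approximate invariant subspace}
Let $0<\theta<\pi/2$ and $t=\tan\theta$. We call an $r$-dimensional subspace $\cZ\subset\C^n$ \emph{admissible} if its largest principal angle with $\cV$ is at most $\theta$. Equivalently,
\begin{equation}\label{eq:graph}
\cZ=\{(x,Xx):x\in\C^r\},\qquad \cZ^\perp=\{(-X^*v,v):v\in\C^{n-r}\},\qquad \|X\|\le t.
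\end{equation}
For $\mu\in\C$ define
$$F=A-\mu I,\qquad G=\begin{cases}A&\text{for }P_D,\\ A(A-\mu I+I)&\text{for }P_C.\end{cases}$$
These matrices are block upper triangular. We denote their diagonal blocks by $F_1,F_2,G_1,G_2$ and their upper right blocks by $F_{12},G_{12}$. They have no common null vector, because $F\xi=0$ implies $G\xi=A\xi$. Let $\Sigma(\theta)$ be the set of $\mu$ for which some admissible $\cZ$ satisfies
\begin{equation}\label{eq:pencil}
F\xi\in\cZ\quad\text{and}\quad G\xi\perp\cZ\quad\text{for some }\xi\ne0.
\end{equation}
This condition makes sense even when $E$ is singular. The next lemma relates it to the preconditioners.

\begin{lemma}\label{le:pencil}
If $E$ is nonsingular, then \eqref{eq:pencil} holds if and only if $\mu$ is a nonzero eigenvalue of $P_DA$, respectively an eigenvalue of $P_CA$. For $P_D$, the set $\Sigma(\theta)$ is the closure of the set of these eigenvalues over all admissible spaces with nonsingular $E$. The same holds for $P_C$, provided that no admissible space makes both $E$ and $E+I$ singular.
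\end{lemma}
\begin{proof}
For $P_D$, put $w=A\xi$. Then (\ref{eq:pencil}) says that $0\ne w\in\cZ^\perp$ and $Z_\perp^*(I-\mu A^{-1})w=0$. Whether or not $E$ is singular, this is equivalent to
\begin{equation}\label{eq:T}
\det(I-\mu Z_\perp^*A^{-1}Z_\perp)=0,
\end{equation}
and Lemma \ref{le:schur} gives the first claim. For $P_C$, the equation $P_CA\xi=\mu\xi$ reads $-F\xi=ZE^{-1}Z^*A\xi$. Now
\begin{equation}\label{eq:galerkin}
z=ZE^{-1}Z^*A\xi\quad\Longleftrightarrow\quad z\in\cZ\ \text{ and }\ A(\xi-z)\perp\cZ,
\end{equation}
and $A(\xi+F\xi)=G\xi$. This proves the first claim for $P_C$.

In terms of $X$, condition (\ref{eq:pencil}) is
$$d(X,\mu):=\det\begin{pmatrix}[-X\ \ I]\,F\\ [\,I\ \ X^*]\,G\end{pmatrix}=0.$$
Since the ball $\|X\|\le t$ is compact, $\Sigma(\theta)$ is closed. Suppose that $E$ is singular at $X$. Then $d(X,0)\ne0$. For $P_D$ this follows from (\ref{eq:T}), and for $P_C$ from the fact that (\ref{eq:pencil}) at $\mu=0$ means that $E+I$ is singular. The determinant of $[I\ \ sX^*]A[I\ \ sX^*]^*$ is a polynomial in the real variable $s$ and is nonzero at $s=0$. So $sX$ has a nonsingular projection matrix for all $s<1$ close to $1$. By Hurwitz's theorem, each zero of $d(X,\cdot)$ is a limit of zeros of $d(sX,\cdot)$.
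\end{proof}

The proviso for $P_C$ holds, for instance, if $0$ or $-1$ lies outside the numerical range of $A$. We now eliminate the unknown space from (\ref{eq:pencil}). Put
$$J=\begin{pmatrix}t^2I_r&0\\0&-I_{n-r}\end{pmatrix},\qquad K=\begin{pmatrix}-I_r&0\\0&t^2I_{n-r}\end{pmatrix}.$$
We use Parrott's theorem \cite{Parrott}: if the first block row and the first block column of a $2\times2$ block matrix have norm at most $t$, then the remaining block can be chosen so that the whole matrix has norm at most $t$.

\begin{lemma}\label{le:interp}
Let $R$ be a matrix with $n$ rows and let $w\in\C^n$. Some admissible space contains the columns of $R$ and is orthogonal to $w$ if and only if
$$R^*JR\succeq0,\qquad w^*Kw\ge0,\qquad R^*w=0.$$
\end{lemma}
\begin{proof}
Let $R_1,R_2$ be the block rows of $R$, and let $w=(u,v)$. By (\ref{eq:graph}), we need $X$ with $XR_1=R_2$, $v^*X=-u^*$ and $\|X\|\le t$. The three conditions are clearly necessary. Conversely, the first says that $XR_1=R_2$ defines $X$ on the range of $R_1$, with norm at most $t$. The second says that $X^*v=-u$ defines $X^*$ on the span of $v$, with norm at most $t$. In suitable orthonormal bases these data are a block column and a block row of $X$. They agree on their common block, because the third condition is $v^*R_2=-u^*R_1$. Parrott's theorem completes $X$.
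\end{proof}

Let $\Omega(\theta)$ be the set of $\mu$ for which the linear matrix inequality
\begin{equation}\label{eq:lmi}
\alpha F^*JF+\beta G^*KG+\gamma F^*G+\bar\gamma G^*F\prec0,\qquad \alpha,\beta\ge0,\quad\gamma\in\C,
\end{equation}
has \emph{no} solution. From here on we write $F\xi=(x,y)$ and $G\xi=(u,v)$, and likewise with subscripts. The quadratic form of the matrix in (\ref{eq:lmi}) is then
\begin{equation}\label{eq:form}
\alpha(t^2\|x\|^2-\|y\|^2)+\beta(t^2\|v\|^2-\|u\|^2)+2\operatorname{Re}\bigl(\gamma(x^*u+y^*v)\bigr).
\end{equation}

A complex matrix of trace zero is unitarily similar to one with zero diagonal \cite{Fillmore}. We use this fact as follows. If $\sum_i\xi_i^*Q\xi_i=0$ for a square matrix $Q$, we can multiply $[\xi_1\ \cdots\ \xi_m]$ on the right by a unitary matrix so that every term $\xi_i^*Q\xi_i$ vanishes. We call this step a \emph{rotation}. It preserves $\sum_i\xi_i\xi_i^*$, and therefore the sum of any quadratic form over the vectors.

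\begin{lemma}\label{le:dual}
We have $\mu\in\Omega(\theta)$ if and only if there are nonzero vectors $\xi_1,\dots,\xi_m$, $m\ge1$, with
\begin{equation}\label{eq:sum}
\sum_i\|y_i\|^2\le t^2\sum_i\|x_i\|^2,\qquad \sum_i\|u_i\|^2\le t^2\sum_i\|v_i\|^2,\qquad \sum_i(x_i^*u_i+y_i^*v_i)=0.
\end{equation}
In that case one can take $m\le2$ and $x_i^*u_i+y_i^*v_i=0$ for each $i$.
\end{lemma}
\begin{proof}
If (\ref{eq:sum}) holds, the sum of (\ref{eq:form}) over the $\xi_i$ is nonnegative, which excludes (\ref{eq:lmi}). Conversely, the matrices $M$ on the left of (\ref{eq:lmi}) form a convex cone. If it misses the open cone of negative definite matrices, separation gives $W\succeq0$, $W\ne0$, with $\operatorname{tr}(WM)\ge0$ for all such $M$. Write $W=\sum_i\xi_i\xi_i^*$. Varying $\alpha$, $\beta$ and $\gamma$ separately gives (\ref{eq:sum}).

Apply a rotation with $Q=F^*G$ and discard zero vectors. The mean of the points
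$$\bigl(t^2\|x_i\|^2-\|y_i\|^2,\ t^2\|v_i\|^2-\|u_i\|^2\bigr)\in\mathbb R^2$$
has nonnegative coordinates. Move it in the direction $(1,1)$ to the boundary of their convex hull. The result has nonnegative coordinates and is a convex combination of at most two of the points. Keep the vectors with positive weight, and multiply them by the square roots of their weights.
\end{proof}

\begin{theorem}\label{th:main}
Let $A$ be any nonsingular matrix of the form \eqref{eq:A}, and let $0<\theta<\pi/2$. The following statements hold for both $P_D$ and $P_C$.
\begin{enumerate}
\item[(i)] $\mu\in\Sigma(\theta)$ if and only if some $\xi\ne0$ satisfies
\begin{equation}\label{eq:one}
\|y\|\le t\|x\|,\qquad \|u\|\le t\|v\|,\qquad x^*u+y^*v=0.
\end{equation}
\item[(ii)] $\Sigma(\theta)\subseteq\Omega(\theta)$, with equality if $B=0$ or $r=1$.
\item[(iii)] $\Omega(\theta)$ equals the set $\Sigma(\theta)$ of the matrix $A\oplus A$ with invariant subspace $\cV\oplus\cV$.
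\item[(iv)] $\Omega(\theta)\subseteq\Sigma(\theta')$, where $\theta'=\arctan(8\tan\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{le:interp} with $R=F\xi$ and $w=G\xi$.

\smallskip
(ii) The inclusion follows from (i) and Lemma \ref{le:dual}. For the equalities, let $\mu\in\Omega(\theta)$ and take $\xi_i$ as in the last sentence of that lemma.

Suppose that $r=1$. If all $F\xi_i$ vanish, one of the $\xi_i$ has $\|u_i\|\le t\|v_i\|$ and satisfies (\ref{eq:one}). Otherwise one of them has $x_i\ne0$ and $\|y_i\|\le t|x_i|$. Then $|x_i||u_i|=|y_i^*v_i|\le t|x_i|\|v_i\|$, so (\ref{eq:one}) holds again.

Suppose that $B=0$, so that $F$ and $G$ are block diagonal. If $G_1$ or $F_2$ is singular, a null vector padded with zeros satisfies (\ref{eq:one}). Otherwise $u$ and $y$ can be prescribed freely, and $x=N_1u$, $v=N_2y$ with $N_1=F_1G_1^{-1}$, $N_2=G_2F_2^{-1}$. For any square matrix $N$ and any vectors $a_i$, there is a single vector $a$ with
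$$\|a\|^2=\sum_i\|a_i\|^2,\qquad a^*Na=\sum_ia_i^*Na_i,\qquad \|Na\|^2\ge\sum_i\|Na_i\|^2.$$
Indeed, if the $a_i$ are not all zero, apply a rotation with $Q=N-\kappa I$, where $\kappa=\sum a_i^*Na_i/\sum\|a_i\|^2$. Then select a nonzero $a_i$ that maximizes $\|Na_i\|/\|a_i\|$, and rescale it. Using this observation for $N_1$ and the $u_i$, and for $N_2$ and the $y_i$, we obtain $(u,y)\ne0$ for which (\ref{eq:sum}) implies (\ref{eq:one}).

\smallskip
(iii) Condition (\ref{eq:one}) for $A\oplus A$ is (\ref{eq:sum}) for two vectors that are not both zero. Use (i) and Lemma \ref{le:dual}.

\smallskip
(iv) Suppose that $\mu\in\Omega(\theta)$ and $\mu\notin\Sigma(\theta')$. We shall construct two loops in $\C\setminus\{0\}$ that are homotopic and have different winding numbers.

\emph{Step 1: normalization.} The block $G_1$ is nonsingular, since a null vector of $G_1$ padded with zeros would give $y=0$, $u=0$, $v=0$ and hence $\mu\in\Sigma(\theta')$. Let $\cL$ be the linear space of all quadruples $(x,y/t,u/t,v)$ arising from vectors $\xi$. Nonzero vectors give nonzero quadruples. We now write $p=(x,y,u,v)$ for an element of $\cL$ itself, and put $q(p)=x^*u+y^*v$. We know the following.
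\begin{enumerate}
\item[(a)] If $0\ne p\in\cL$, $\|y\|\le8\|x\|$ and $\|u\|\le8\|v\|$, then $q(p)\ne0$.
\item[(b)] There is a matrix $N$ with $(Na,0,a,0)\in\cL$ for all $a\in\C^r$.
\item[(c)] There are one or two nonzero $p_i\in\cL$ with $q(p_i)=0$, $\sum\|y_i\|^2\le\sum\|x_i\|^2$ and $\sum\|u_i\|^2\le\sum\|v_i\|^2$.
\end{enumerate}
Here (a) is part (i) for $\theta'$, (b) follows from the triangular form with $N=tF_1G_1^{-1}$, and (c) is Lemma \ref{le:dual}.

One of the $p_i$ has $\|y_i\|\le\|x_i\|$, and one has $\|u_i\|\le\|v_i\|$. By (a) they are different; call them $p_1$ and $p_2$ in this order. By (a) again, $\|u_1\|>8\|v_1\|$ and $\|y_2\|>8\|x_2\|$. Hence (c) gives
$$\|y_1\|^2+\tfrac{63}{64}\|y_2\|^2\le\|x_1\|^2,\qquad \|u_2\|^2+\tfrac{63}{64}\|u_1\|^2\le\|v_2\|^2.$$
In particular $x_1\ne0$ and $v_2\ne0$. Properties (a)--(c) persist, with $N$ rescaled, if throughout $\cL$ we multiply $(x,y)$ by one positive constant and $(u,v)$ by another. So we may assume $\|x_1\|=\|v_2\|=1$. Then
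\begin{equation}\label{eq:sizes}
\|y_1\|,\|u_2\|\le1,\qquad \|y_2\|,\|u_1\|\le1.01,\qquad \|x_2\|,\|v_1\|\le0.13.
\end{equation}
Also $\|y_1\|^2+63\|x_2\|^2\le1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|y_1\|+12\|x_2\|\le\sqrt{1+144/63}<1.82.
\end{equation}

\emph{Step 2: a family of loops.} Put $x_0=x_1-Nu_1$, $h(a)=x_0+Na$, and
$$\mathcal D=\{a\in\C^r:\ \|a\|\le12,\ \|h(a)\|\ge0.85\}.$$
By (b), the quadruple $p=(h(a),y_1,a,v_1)+2\zeta p_2$ belongs to $\cL$. For $a\in\mathcal D$ and $|\zeta|=1$, (\ref{eq:sizes}) shows that its components satisfy
$$\|y\|\le3.02<8(0.85-0.26)\le8\|x\|,\qquad \|u\|\le14<8(2-0.13)\le8\|v\|.$$
By (a), the loop $\varphi_a(\zeta)=q(p)$, $|\zeta|=1$, avoids zero. Since $q(p_2)=0$,
\begin{equation}\label{eq:loop}
\varphi_a(\zeta)=h(a)^*a+y_1^*v_1+2\zeta\bigl(h(a)^*u_2+y_1^*v_2\bigr)+2\bar\zeta\bigl(x_2^*a+y_2^*v_1\bigr).
\end{equation}
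The point $a=u_1$ lies in $\mathcal D$, because $h(u_1)=x_1$. There the constant term of (\ref{eq:loop}) is $q(p_1)=0$. Thus $\varphi_{u_1}(-\zeta)=-\varphi_{u_1}(\zeta)$, and $\varphi_{u_1}$ has odd winding number.

\emph{Step 3: a loop with winding number zero.} Let $\omega=\max_{\|d\|=1}|d^*Nd|$ be the numerical radius of $N$, so that $\|N\|\le2\omega$. Put $c=\max\{\|x_0\|,12\omega\}$. From
$$1=\|x_1\|\le\|x_0\|+1.01\|N\|\le(1+2.02/12)\,c$$
we get $c\ge0.85$. For a unit vector $d$ and $a=12e^{\mathrm i\psi}d$, a suitable phase $\psi$ gives
$$|h(a)^*a|=12|x_0^*d|+144|d^*Nd|.$$
Take $d=x_0/\|x_0\|$ if $c=\|x_0\|$, and let $d$ attain $\omega$ otherwise. We obtain $\hat a$ with $\|\hat a\|=12$ and $|h(\hat a)^*\hat a|\ge12c$. It follows that
$$c\le\|h(\hat a)\|\le\|x_0\|+24\omega\le3c,$$
so $\hat a\in\mathcal D$. At $a=\hat a$, the constant term of (\ref{eq:loop}) has modulus at least $12c-0.13$. By (\ref{eq:sizes}) and (\ref{eq:cs}), the other two terms together have modulus at most
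$$2\bigl(3c+\|y_1\|+12\|x_2\|+\|y_2\|\|v_1\|\bigr)\le6c+3.92<12c-0.13.$$
Hence $\varphi_{\hat a}$ has winding number zero.

\emph{Step 4: the homotopy.} Consider the complex affine line through $u_1$ and $\hat a$. On this line, $\|a\|\le12$ defines a closed disc $D_1$, and $\|h(a)\|<0.85$ defines an open disc $D_2$ or the empty set. The segment from $u_1$ to $\hat a$ lies in $D_1$. If it crosses $D_2$, its points of entry and exit lie in $D_1\cap\partial D_2$, which is an arc or a full circle. Replace the crossing by a path in that set. This joins $u_1$ to $\hat a$ within $\mathcal D$. The winding number of $\varphi_a$ is constant along the path, contradicting Steps 2 and 3.
\end{proof}

A normal matrix has $B=0$ for every invariant subspace. In a basis of eigenvectors, (\ref{eq:lmi}) then consists of $n$ scalar linear inequalities, and these determine $\Sigma(\theta)$ exactly. For a general matrix, (\ref{eq:lmi}) determines within a factor $8$ the least value of $\tan\theta$ at which a given $\mu$ enters $\Sigma(\theta)$.

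Part (iii) compares $\Omega(\theta)$ with other possible bounds. Spectra, 2-norms, numerical ranges and pseudospectra of $A$ and its blocks do not change on passing to $A\oplus A$. Any generally valid enclosure of $\Sigma(\theta)$ that is computed from $\theta$ and such data must therefore contain $\Omega(\theta)$. For real $A$ and $\cV$, this remains true if only real coarse grid spaces are allowed. To see this, take a complex admissible space $\cZ$ for two copies of $A$, and form $\cZ\oplus\overline{\cZ}$ for four copies. The unitary matrix $2^{-1/2}\left(\begin{smallmatrix}I&I\\-\mathrm iI&\mathrm iI\end{smallmatrix}\right)$ commutes with the fourfold matrix, preserves the fourfold sum of $\cV$, and maps $\cZ\oplus\overline{\cZ}$ to a space with a real basis.

The next theorem gives inner and outer bounds in closed form.

\begin{theorem}\label{th:explicit}
Let $\mu$ be such that $G_1$ and $F_2$ are nonsingular. Define
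$$N_1=F_1G_1^{-1},\qquad N_2=G_2F_2^{-1},\qquad N_{12}=(F_{12}-N_1G_{12})F_2^{-1},$$
and put $k_1=\|N_{12}\|$, $k_2=\|N_1\|\|N_2\|$. Then
$$k_1t-k_2t^2\ge1\ \Longrightarrow\ \mu\in\Sigma(\theta)\ \Longrightarrow\ \mu\in\Omega(\theta)\ \Longrightarrow\ k_1t+k_2t^2\ge1.$$
For $P_D$ the hypothesis is $\mu\notin\sigma(\Lambda_\perp)$, and
$$k_1=|\mu|\,\|\Lambda^{-1}B(\Lambda_\perp-\mu I)^{-1}\|,\qquad k_2=\|I-\mu\Lambda^{-1}\|\,\|\Lambda_\perp(\Lambda_\perp-\mu I)^{-1}\|.$$
\end{theorem}
\begin{proof}
The map $\xi\mapsto(u,y)$ is bijective, and $x=N_1u+N_{12}y$, $v=N_2y$. A solution $\xi\neq0$ of (\ref{eq:one}) has $x\ne0$, since otherwise $y$, $v$ and $u$ vanish in turn. It also has $\|x\|\le(k_2t^2+k_1t)\|x\|$. Applied to $A\oplus A$, this proves the last implication by Theorem \ref{th:main}(iii).

For the first implication, choose unit vectors $a,d$ with $a^*N_{12}d=k_1$, and put $c=(a^*N_1a)(d^*N_2d)$. Since $|c|\le k_2$, the function $|1+s^2c|-sk_1$ is positive at $s=0$ and nonpositive at $s=t$. So there is $\zeta$ with $|\zeta|\le t$ and $\zeta k_1=1+|\zeta|^2c$. Take $y=\zeta d$ and $u=-|\zeta|^2(d^*N_2d)a$. Then $a^*x=1$, and $X=\zeta da^*$ satisfies $y=Xx$ and $u=-X^*v$. This is (\ref{eq:pencil}). The formulas for $P_D$ follow by substitution.
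\end{proof}

Theorem \ref{th:explicit} gives the exact first order sensitivity of deflation. Let $\lambda$ be a semisimple eigenvalue of $\Lambda_\perp$ with spectral projector $\Pi$. As $\mu\to\lambda$, we have $k_1=|\lambda|\|\Lambda^{-1}B\Pi\|/|\mu-\lambda|+O(1)$ and $k_2=O(1/|\mu-\lambda|)$. In a fixed small neighbourhood of $\lambda$, the set $\Sigma(\theta)$ therefore lies between two discs centred at $\lambda$, both of radius
$$|\lambda|\,\|\Lambda^{-1}B\Pi\|\,\theta+O(\theta^2)\qquad(\theta\to0).$$
The largest displacement is thus $O(\theta^2)$ if and only if $B\Pi=0$.

For Hermitian matrices, definite or not, the whole set is explicit.

\begin{theorem}\label{th:herm}
Let $A$ be Hermitian and nonsingular. Let $\lambda_1,\dots,\lambda_r$ and $\lambda_{r+1},\dots,\lambda_n$ be the eigenvalues of $\Lambda$ and $\Lambda_\perp$. For $P_D$, the set $\Sigma(\theta)=\Omega(\theta)$ consists of those $\mu\ne0$ for which
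$$\frac1\mu=\frac{\cos^2\phi}{\lambda_j}+\frac{\sin^2\phi}{\lambda_i}\qquad\text{for some }i\le r<j\text{ and }0\le\phi\le\theta.$$
\end{theorem}
\begin{proof}
We may take $A$ diagonal. By (\ref{eq:T}), every $\mu\in\Sigma(\theta)$ is real and nonzero. For such $\mu$ put $d_i=1/\lambda_i-1/\mu$. By (\ref{eq:graph}), condition (\ref{eq:T}) says that
$$Q=\operatorname{diag}(d_{r+1},\dots,d_n)+X\operatorname{diag}(d_1,\dots,d_r)X^*$$
is singular. The stated condition is that $d_j+sd_i=0$ for some $i\le r<j$ and $s\in[0,t^2]$. If it holds, a matrix $X$ with the single entry $\sqrt s$ in position $(j-r,i)$ makes $Q$ singular. If it fails, every $d_j+sd_i$ is nonzero and has the sign of $d_j$. For a unit vector $v$ supported on the indices $j$ with $d_j>0$, we then have
$$v^*Qv\ge\min_{j>r,\ d_j>0}d_j+\|X^*v\|^2\min_{i\le r}d_i>0.$$
In the same way, $Q$ is negative definite on the complementary coordinate subspace. Hence $Q$ is nonsingular.
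\end{proof}

In the SPD setting of (\ref{eq:zhao}), Theorem \ref{th:herm} gives the attained endpoints
$$\ell=\bigl(\cos^2\theta/\lambda_{r+1}+\sin^2\theta/\lambda_1\bigr)^{-1}\qquad\text{and}\qquad\lambda_n.$$
This special case also follows from the Ritz value bounds of \cite{AKPP} applied to $A^{-1}$, and we record it only for comparison. Projecting the first eigenvector onto $\cZ$ shows that $\|E^{-1}\|^{-1}\le\lambda_1\cos^2\theta+\lambda_n\sin^2\theta$. Therefore
\begin{equation}\label{eq:compare}
\lambda_{r+1}-\ell\le\frac{\lambda_{r+1}^2\sin^2\theta}{\lambda_1\cos^2\theta+\lambda_{r+1}\sin^2\theta}
\le\frac{\lambda_n^2\sin^2\theta}{\lambda_1\cos^2\theta+\lambda_n\sin^2\theta}<\epsilon_D,
\end{equation}
so both endpoints improve (\ref{eq:zhao}) for every coarse grid space at angle $\theta$.

\section{Inexact inverse of the projection matrix}
Section 4 of \cite{Zhao} replaces $E$ by an approximation $H$, assuming that $A$ is SPD, that $\cZ=\cV$, and that the resulting eigenvalues are real. Lemma \ref{le:interp} lets us dispense with these assumptions. Since eigenvalues alone do not control GMRES for nonnormal matrices, we bound the resolvent.

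The three preconditioners now take the form
$$\bar P=I+UZH^{-1}Z^*,\qquad U=-A,\ \ I,\ \ I-A\quad\text{for }P_D,\ P_C,\ P_A.$$
Fix $0\le\varepsilon<1$. We call $(Z,H)$ admissible if $\cZ$ is admissible and $\rho=H^{-1}E-I$ satisfies $\|\rho\|\le\varepsilon$. In this section we assume that
\begin{equation}\label{eq:H}
\text{inequality (\ref{eq:lmi}) has a solution when $(F,G)$ is replaced by $(I,A)$.}
\end{equation}
A singular $E$ would give (\ref{eq:pencil}) for this pair. So (\ref{eq:H}) makes $E$ nonsingular for all admissible spaces, both for $A$ and for direct sums of copies of $A$. It holds for every $\theta$, with $\alpha=\beta=0$, if zero is outside the numerical range of $A$. It also holds if
$$t\|\Lambda^{-1}B\|+t^2\|\Lambda^{-1}\|\|\Lambda_\perp\|<1,$$
because the proofs of Theorems \ref{th:main} and \ref{th:explicit} apply to any block upper triangular pair with no common null vector.

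For $\xi,z,e\in\C^n$ put
$$R=[z\ \ e],\qquad w=A(\xi-z),\qquad f=(A-\mu I)\xi+U(z+e).$$
We write $s_{\min}$ for the smallest singular value.

\begin{theorem}\label{th:inexact}
Assume \eqref{eq:H}, and let $\mu\in\C$ and $\delta\ge0$.
\begin{enumerate}
\item[(i)] Some admissible pair has $s_{\min}(\bar PA-\mu I)\le\delta$ if and only if some nonzero triple $(\xi,z,e)$ satisfies
\begin{equation}\label{eq:triple}
R^*JR\succeq0,\quad w^*Kw\ge0,\quad R^*w=0,\quad \|e\|\le\varepsilon\|z\|,\quad \|f\|\le\delta\|\xi\|.
\end{equation}
\item[(ii)] The bound $s_{\min}(\bar PA-\mu I)>\delta$ holds for all admissible pairs, for $(A,\cV)$ and for every finite direct sum of its copies, if and only if the Hermitian form
\begin{equation}\label{eq:bigform}
\operatorname{tr}(YR^*JR)+\beta w^*Kw+\operatorname{Re}(g^*R^*w)+\tau_1(\varepsilon^2\|z\|^2-\|e\|^2)+\tau_2(\delta^2\|\xi\|^2-\|f\|^2)
\end{equation}
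in $(\xi,z,e)$ is negative definite for some $2\times2$ matrix $Y\succeq0$, some $g\in\C^2$ and some $\beta,\tau_1,\tau_2\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given an admissible pair and a vector $\xi$, put $z=ZE^{-1}Z^*A\xi$ and $e=Z\rho Z^*z$. Then $z,e\in\cZ$, $w\perp\cZ$ and $f=(\bar PA-\mu I)\xi$. Taking a right singular vector for $s_{\min}$ as $\xi$ gives (\ref{eq:triple}).

Conversely, (\ref{eq:triple}) and Lemma \ref{le:interp} give an admissible $\cZ$ that contains $z,e$ and is orthogonal to $w$. By (\ref{eq:galerkin}), $z=ZE^{-1}Z^*A\xi$. Hence $\xi\ne0$, since otherwise $z=e=0$. Choose $\rho$ of rank at most one with $\rho Z^*z=Z^*e$ and $\|\rho\|\le\varepsilon$. With $H=E(I+\rho)^{-1}$ we again have $f=(\bar PA-\mu I)\xi$.

(ii) The form (\ref{eq:bigform}) is nonnegative at any solution of (\ref{eq:triple}). For a direct sum of copies of $A$ it is the sum of the forms of the copies. Negative definiteness therefore implies the bound. If no choice of multipliers is negative definite, the separation argument of Lemma \ref{le:dual} gives $m\ge1$ nonzero triples over which (\ref{eq:bigform}) has a nonnegative sum for all multipliers. Varying the multipliers separately shows that the stacked triple satisfies (\ref{eq:triple}) for $m$ copies of $A$. Now apply (i).
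\end{proof}

With $\delta=0$, Theorem \ref{th:inexact} locates the eigenvalues, real or complex, under both perturbations at once. With $\delta>0$, it supplies the constant in the standard contour bound for GMRES \cite{TE}, which was applied to approximate deflation in \cite{SEM}.

\begin{corollary}
Assume \eqref{eq:H}, and let $\delta>0$. Let $\mathcal O$ be a bounded open set containing $\sigma(\tilde PA)$, whose boundary $\Gamma$ consists of finitely many disjoint piecewise smooth Jordan curves of total length $|\Gamma|$. Suppose that \eqref{eq:bigform} can be made negative definite at each $\mu\in\Gamma$. Then, for every admissible pair, the GMRES residuals $r_j$ for $\bar PAx=\bar Pb$ satisfy
$$\|r_j\|\le\frac{|\Gamma|}{2\pi\delta}\,\|r_0\|\min_{\deg p\le j,\ p(0)=1}\ \max_{\mu\in\Gamma}|p(\mu)|.$$
For $P_D$ with $\varepsilon=0$, it suffices that $\mathcal O$ contain $\sigma(\Lambda_\perp)$.
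\end{corollary}
\begin{proof}
Replace $(X,\rho)$ by $(sX,s\rho)$, $0\le s\le1$, with a continuous choice of orthonormal basis. By Theorem \ref{th:inexact}, the resolvent norm on $\Gamma$ stays below $1/\delta$, so no eigenvalue leaves $\mathcal O$. Cauchy's formula for $p(\bar PA)$ gives the estimate. For $P_D$ with $\varepsilon=0$ the residuals lie in $\cZ^\perp$, and the same argument applies to the matrix $S$ of Lemma \ref{le:schur}.
\end{proof}

\section{Examples}
Both examples concern $P_D$ and are evaluated directly from the formulas above.

\subsection{Diagonal matrix}
The first test matrix of \cite{Zhao} has diagonal entries $10^{-7},10^{-6},\dots,10^{-1},1,10,10.1,\dots,209.1$, with $r=7$. Take $\sin\theta=6\cdot10^{-4}$. By (\ref{eq:compare}), $\epsilon_D>200$, so the lower bound in (\ref{eq:zhao}) is negative. To three digits, the lower bound of \cite{KR} is $0.119$, and the least attainable nonzero eigenvalue is $\ell=0.217$.

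Now change the first entry to $-10^{-7}$. Neither earlier bound applies. The values of $1/\mu$ in Theorem \ref{th:herm} fill the nonzero part of $[\cos^2\theta/209.1-3.6,\ \cos^2\theta+0.36]$. To three digits,
$$\Sigma(\theta)=(-\infty,-0.278]\cup[0.735,\infty).$$
Deflation at this accuracy always opens a gap around zero, but it can create eigenvalues of arbitrarily large modulus.

\subsection{Nonnormal matrix}
The factor $8$ in Theorem \ref{th:main} cannot be replaced by $1$. Let $r=2$, $\theta=\pi/4$, $\mu=1$, and
$$A=(I-D)^{-1},\qquad D=\begin{pmatrix}0&0&0&0\\ \frac45&0&0&\frac45\\ 0&0&0&\frac53\\ 0&0&1&0\end{pmatrix}.$$
Then $F=DG$. With $u=(u',u'')$ and $v=(v',v'')$ we have $x=(0,\frac45(u'+v''))$, $y=(\frac53v'',v')$, and
$$\|y\|^2-\|x\|^2+\|u\|^2-\|v\|^2=|u''|^2+\bigl|\tfrac35u'-\tfrac{16}{15}v''\bigr|^2.$$
A solution of (\ref{eq:one}) must make the right side vanish. Hence, for some $a,c\in\C$,
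$$x=(0,20a),\qquad y=(15a,c),\qquad u=(16a,0),\qquad v=(c,9a).$$
The two inequalities in (\ref{eq:one}) force $|c|^2=175|a|^2$. The equation reads $15\bar ac+9\bar ca=0$ and forces $ac=0$. Thus $\xi=0$, and $1\notin\Sigma(\pi/4)$. On the other hand, the two choices $(a,c)=(1,0)$ and $(a,c)=(0,\sqrt{175})$ together satisfy (\ref{eq:sum}). So $1\in\Omega(\pi/4)$.

\section{Conclusion}
For any nonsingular matrix, the eigenvalues that the three preconditioners can produce from complex coarse grid spaces of a given accuracy are characterized by (\ref{eq:one}), with the convention (\ref{eq:pencil}) when $E$ is singular. The convex test (\ref{eq:lmi}) decides this condition exactly when $B=0$ or $r=1$, and within a factor $8$ in $\tan\theta$ in all cases. We have not determined the best factor; the example of section 5.2 rules out $1$. With an inexact inverse of $E$, and under (\ref{eq:H}), the corresponding test is sufficient for $A$ and exact for the family of its direct sums. Whether it too loses only a constant factor for $A$ itself remains open.

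\end{document}
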